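# A short proof of asymptotic normality in intermediate $L^p$-quantile kernel regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Conditional $L^p$-quantiles include conditional quantiles ($p=1$) and expectiles ($p=2$). Girard, Stupfler and Usseglio-Carleve proved that their kernel estimators are jointly asymptotically normal at intermediate levels. Their setting has independent observations, a nonnegative heavy-tailed response with conditional tail index $\gamma$, exponents $p<1+1/(2\gamma)$, a second-order condition, and bounds on the oscillation of the conditional distribution. We give a short, self-contained proof of this theorem. It consists of one estimate on the conditional survival function and one application of the Lyapunov central limit theorem. The proof covers several exponents at once, dispenses with two of the original hypotheses and weakens a third. We also correct a misprint in the asymptotic covariance matrix.

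## 1 Introduction

The $L^p$-quantiles of a random variable $Y$, introduced in [3], are obtained by minimizing in $y$ the expected asymmetric loss $|\alpha-\mathbb 1_{\{Y\le y\}}|\,|Y-y|^p$, suitably centered. The choice $p=1$ gives quantiles and $p=2$ gives expectiles. Their behavior in heavy-tailed models as $\alpha\to1$ is studied in [1] and [6], and the latter paper also treats estimation without covariates.

When a covariate is present, kernel estimators of tail quantiles are analyzed in [4, 5] and kernel estimators of tail expectiles in [10]. Both cases are extended to mixing data in [7]. For general $p$, the reference result is Theorem 1 of Girard, Stupfler and Usseglio-Carleve [9]. It gives the joint Gaussian limit of finitely many intermediate kernel quantiles and one kernel $L^p$-quantile, and it underlies the extrapolation and tail index estimation methods of that paper.

The only proof of this theorem known to us is the original one. Following [12], it views an $L^p$-quantile as a quantile of an auxiliary survival function, which is a ratio of two conditional moments. The numerator and the denominator are expanded separately, and a central limit theorem is proved for the numerators, transferred to the ratios and then inverted. This takes six lemmas and a proposition, and several steps are imported from other papers, including [6] and [10].

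We work instead with the estimating equation, divided by $y^{p-1}$. Its conditional mean and covariances are integrals of the conditional survival function against fixed measures, given by the same formulas for all $p\ge1$. A single weighted estimate on this survival function (Lemma 2) can then be integrated to give the centering, the smoothing bias, the covariances and the Lyapunov condition. Besides the central limit theorem, we quote only two textbook facts on regular variation.

The individual tools are not new. Reducing a monotone estimating equation to a central limit theorem at deterministic points goes back at least to Huber [11], and [9] uses this inversion in ratio form. Writing $L^p$-moments as integrals of the survival function is a device of [6] and [9]. The contribution here is the way these tools are combined, which removes most of the intermediate results. We do not revisit Theorems 2 and 3 of [9].

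Section 2 defines the estimators. Section 3 states the theorem and compares it with the formulation in [9]. The proofs are in the Appendix.

## 2 $L^p$-quantile kernel regression

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be independent copies of $(\mathbf X,Y)\in\mathbb R^d\times[0,\infty)$, where $\mathbf X$ has density $g$. Write $\bar F(y|\mathbf x')=\mathbb P(Y>y|\mathbf X=\mathbf x')$ and $\mathbb E[\,\cdot\,|\mathbf x']=\mathbb E[\,\cdot\,|\mathbf X=\mathbf x']$. A point $\mathbf x$ with $g(\mathbf x)>0$ is fixed and is usually omitted from the notation. Throughout, $\bar F=\bar F(\cdot|\mathbf x)$ is continuous and regularly varying with index $-1/\gamma$, where $\gamma>0$.

For $1\le p<1+1/\gamma$ and $\alpha\in(0,1)$, the conditional $L^p$-quantile is

$$q^{(p)}(\alpha)=\inf\left\{y\in\mathbb R:\ \frac{\mathbb E[|Y-y|^{p-1}\mathbb 1_{\{Y>y\}}|\mathbf x]}{\mathbb E[|Y-y|^{p-1}|\mathbf x]}\le1-\alpha\right\},$$

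with the convention $0^0=1$. Given a probability density $K$ on $\mathbb R^d$ and a bandwidth $h_n$, put $K_i=K((\mathbf x-\mathbf X_i)/h_n)$. The estimator of [9] is

$$\hat q_n^{(p)}(\alpha)=\inf\left\{y\in\mathbb R:\ \frac{\sum_{i=1}^nK_i|Y_i-y|^{p-1}\mathbb 1_{\{Y_i>y\}}}{\sum_{i=1}^nK_i|Y_i-y|^{p-1}}\le1-\alpha\right\}.$$

It may be defined arbitrarily when all the $K_i$ vanish.

## 3 Main results

Fix a norm on $\mathbb R^d$ and let $B_n$ be the ball with center $\mathbf x$ and radius $h_n$. The following two assumptions are those of [9].

$(\mathcal K)$ The kernel $K$ is bounded and vanishes outside the unit ball.

$(\mathcal C_2)$ There are $\rho\le0$ and a function $A$ of constant sign, tending to $0$ at infinity, such that for every $s>0$,

$$\lim_{y\to\infty}\frac1{A(y)}\left(\frac{q^{(1)}(1-1/(sy))}{q^{(1)}(1-1/y)}-s^\gamma\right)=s^\gamma\int_1^sv^{\rho-1}\,dv .$$

As in [9], the dependence on the covariate is measured by

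$$\omega_n^{(1)}(y)=\sup_{\mathbf x'\in B_n}\sup_{z\ge y}\frac1{\log z}\left|\log\frac{\bar F(z|\mathbf x')}{\bar F(z)}\right|,\qquad \omega_n^{(2)}(y)=\sup_{\mathbf x'\in B_n}\sup_{0<z\le y}|\bar F(z|\mathbf x')-\bar F(z)|.$$

For a sequence of levels $\alpha_n\to1$, set

$$\varepsilon_n=1-\alpha_n,\qquad u_n=q^{(1)}(\alpha_n),\qquad\sigma_n=(nh_n^d\varepsilon_n)^{-1/2}.$$

Then $u_n\to\infty$ and $\bar F(u_n)=\varepsilon_n$. Finally, let $IB(t,a,b)=\int_0^tv^{a-1}(1-v)^{b-1}dv$, $B(a,b)=IB(1,a,b)$, $\|K\|_2^2=\int K^2$, and

$$c_p=\gamma^{-1}B(p,\gamma^{-1}-p+1),\qquad\text{so that } c_1=1.$$

**Theorem 1** *Assume $(\mathcal K)$, $(\mathcal C_2)$, and that $g$ is continuous at $\mathbf x$. Let $\alpha_n\to1$ and $h_n\to0$ satisfy $\sigma_n\to0$ and $A(1/\varepsilon_n)=O(\sigma_n)$. For $1\le j\le m$, let*

$$1\le p_j<1+\frac1{2\gamma},\qquad\frac{1-\alpha_{n,j}}{\varepsilon_n}\to\tau_j\in(0,\infty),\qquad\theta_j=\left(\frac{c_{p_j}}{\tau_j}\right)^{\gamma}.$$

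*Put $\theta_-=\min_j\theta_j$ and $\theta_+=\max_j\theta_j$, and suppose that for some $\delta\in(0,1)$,*

$$\omega_n^{(1)}((1-\delta)\theta_-u_n)\log\varepsilon_n=o(\sigma_n),\qquad\omega_n^{(2)}(\theta_+u_n)=o(\sigma_n).\tag{1}$$

*Then*

$$\sigma_n^{-1}\left(\frac{\hat q_n^{(p_j)}(\alpha_{n,j})}{q^{(p_j)}(\alpha_{n,j})}-1\right)_{1\le j\le m}\xrightarrow{d}\mathcal N\left(\mathbf 0,\frac{\|K\|_2^2}{g(\mathbf x)}\gamma^2\boldsymbol\Sigma\right),\tag{2}$$

*where, with $f_j(z)=(z/\theta_j-1)^{p_j-1}\mathbb 1_{\{z>\theta_j\}}$ and $\nu(dz)=\gamma^{-1}z^{-1-1/\gamma}dz$ on $(0,\infty)$,*

$$\Sigma_{j,\ell}=\frac1{\tau_j\tau_\ell}\int f_jf_\ell\,d\nu.\tag{3}$$

The theorem of [9] is the case of $J$ quantiles and one $L^p$-quantile.

**Corollary 1** *Let $K$, $g$, $\bar F$, $\alpha_n$ and $h_n$ satisfy the assumptions in the first two sentences of Theorem 1. Let $1<p<1+1/(2\gamma)$, $\tau>0$ and $0<\tau_1<\dots<\tau_J\le1$. Put $\alpha_{n,j}=1-\tau_j\varepsilon_n$, $a_n=1-\tau\varepsilon_n(1+o(1))$ and $\theta=(c_p/\tau)^\gamma$. Suppose that for some $\delta\in(0,1)$,*

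$$\omega_n^{(1)}((1-\delta)(\theta\wedge1)u_n)\log\varepsilon_n=o(\sigma_n),\qquad\omega_n^{(2)}((1+\delta)(\theta\vee\tau_1^{-\gamma})u_n)=o(\sigma_n).\tag{4}$$

*Then (2) holds for the $J+1$ estimators $\hat q_n^{(1)}(\alpha_{n,1}),\dots,\hat q_n^{(1)}(\alpha_{n,J}),\hat q_n^{(p)}(a_n)$. For $j,\ell\le J$ and $\lambda_j=1\vee(\tau_j^{-\gamma}/\theta)$, the entries of $\boldsymbol\Sigma$ are*

$$\begin{cases}\Sigma_{j,\ell}=(\tau_j\vee\tau_\ell)^{-1},\\[6pt]\Sigma_{j,J+1}=\dfrac{\gamma(p-1)\,IB(\lambda_j^{-1},\gamma^{-1}-p+1,p-1)}{\tau_j\,B(p,\gamma^{-1}-p+1)}+\dfrac{(\lambda_j-1)^{p-1}}{\tau},\\[12pt]\Sigma_{J+1,J+1}=\dfrac{B(2p-1,\gamma^{-1}-2p+2)}{\tau\,B(p,\gamma^{-1}-p+1)}.\end{cases}\tag{5}$$

*Remark 1* Theorem 1 of [9] assumes everything in Corollary 1. It also requires that $nh_n^{d+2}\varepsilon_n\to0$, that a third oscillation modulus $\omega^{(3)}$ tend to $0$, and that $g$ be Lipschitz at $\mathbf x$ rather than continuous. None of these is used below.

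*Remark 2* In Equation (8) of [9], the term $(\lambda_j-1)^{p-1}$ in $\Sigma_{j,J+1}$ is divided by $\tau_j$ instead of $\tau$. This is a misprint: the matrix that the proof in [9] produces, in Equation (16) there, simplifies to (5). The two expressions agree when $\lambda_j=1$ or $\tau_j=\tau$, but the printed one cannot hold in general.

For example, take $\gamma=1/3$, $p=2$, $\tau=1$, $J=1$ and $\tau_1=1/4$. Then $\lambda_1=2$, $\Sigma_{1,1}=4$ and $\Sigma_{2,2}=2$. Formula (5) gives $\Sigma_{1,2}=2$. The printed formula gives $\Sigma_{1,2}=5$, and the resulting matrix has a negative determinant.

## 4 Appendix

### 4.1 Preliminary results

We quote two standard facts.

**(F1)** If $f$ is regularly varying with index $-\beta<0$, and if $\kappa<\beta$ and $w_0>0$, then $f(zw)/f(z)=w^{-\beta}+o(1)w^{-\kappa}$ as $z\to\infty$, uniformly in $w\ge w_0$. This is the uniform convergence theorem [2, Theorem 1.5.2] applied to $z^\kappa f(z)$.

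**(F2)** Under $(\mathcal C_2)$, the function $|A|$ is regularly varying with index $\rho$ and, locally uniformly in $s>0$,

$$\lim_{z\to\infty}\frac{\bar F(sz)/\bar F(z)-s^{-1/\gamma}}{A(1/\bar F(z))}=\frac{s^{-1/\gamma}}{\gamma^2}\int_1^sv^{\rho/\gamma-1}\,dv .$$

See [8, Theorems 2.3.3, 2.3.9 and B.2.18].

The first lemma replaces the estimator by a sum of independent variables. With $b=(1-\alpha)/\alpha$, define for $w\ge0$

$$\psi_{p,\alpha}(w)=(w-1)^{p-1}\mathbb 1_{\{w>1\}}-b\,(1-w)^{p-1}\mathbb 1_{\{w\le1\}}.$$

**Lemma 1** *Let $1\le p<1+1/\gamma$, $\alpha\in(0,1)$ and $y>0$. If some $K_i$ is positive, then*

$$\hat q_n^{(p)}(\alpha)\le y\iff\sum_{i=1}^nK_i\,\psi_{p,\alpha}(Y_i/y)\le0 .$$

*Likewise, $q^{(p)}(\alpha)\le y$ if and only if $\mathbb E[\psi_{p,\alpha}(Y/y)|\mathbf x]\le0$. This expectation vanishes when $y=q^{(p)}(\alpha)$.*

*Proof* Clearing the denominator shows that $\hat q_n^{(p)}(\alpha)=\inf\{y:H(y)\le0\}$, where

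$$H(y)=\sum_{i=1}^nK_i|Y_i-y|^{p-1}\left(\mathbb 1_{\{Y_i>y\}}-b\,\mathbb 1_{\{Y_i\le y\}}\right).$$

The denominator can vanish at one point at most, which does not affect the infimum. The function $H$ is nonincreasing and right-continuous, and $H(y)=y^{p-1}\sum_iK_i\psi_{p,\alpha}(Y_i/y)$ for $y>0$. This proves the first claim.

The same argument applies with a conditional expectation in place of the sum. In that case $H$ is continuous, by continuity of $\bar F$ and dominated convergence, so it vanishes at $q^{(p)}(\alpha)$. $\square$

The second lemma is the only place where we use the second-order condition and $\omega_n^{(1)}$. By (F1), for all $\kappa<1/\gamma$ and $w_0>0$,

$$\bar F(u_nw)=\varepsilon_n\left[w^{-1/\gamma}+o(1)w^{-\kappa}\right]\quad\text{uniformly in }w\ge w_0.\tag{6}$$

**Lemma 2** *Under the assumptions of Theorem 1, fix $\kappa\in(0,1/\gamma)$, $w_0>(1-\delta)\theta_-$ and $t\in\mathbb R$, and let $s_n=1+t\sigma_n$. Then, uniformly in $w\ge w_0$ and $\mathbf x'\in B_n$,*

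$$\bar F(s_nu_nw|\mathbf x')-\bar F(u_nw)=\varepsilon_n\sigma_n\left[-\frac t\gamma\,w^{-1/\gamma}+o(1)w^{-\kappa}\right].\tag{7}$$

*In particular, taking $t=0$, (6) holds on this range with $\bar F(\cdot|\mathbf x')$ in place of $\bar F$, uniformly in $\mathbf x'\in B_n$.*

*Proof* We first take $\mathbf x'=\mathbf x$. Let $R(z)=\bar F(z)|A(1/\bar F(z))|$. The limit in (F2) is continuous and vanishes at $s=1$, so uniformly in $w\ge w_0$,

$$\bar F(s_nu_nw)-\bar F(u_nw)=(s_n^{-1/\gamma}-1)\bar F(u_nw)+o(R(u_nw)).$$

The function $R$ is regularly varying with index $(\rho-1)/\gamma<-\kappa$, and $R(u_n)=O(\varepsilon_n\sigma_n)$. Hence $R(u_nw)=O(\varepsilon_n\sigma_n)w^{-\kappa}$ by (F1). Since $s_n^{-1/\gamma}-1=\sigma_n(-t/\gamma+o(1))$, Equation (6) gives (7) for $\mathbf x'=\mathbf x$.

It remains to replace $\mathbf x$ by $\mathbf x'$. Put $z=s_nu_nw$ and $\omega=\omega_n^{(1)}((1-\delta)\theta_-u_n)$. For large $n$ we have $z\ge(1-\delta)\theta_-u_n>1$, and therefore

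$$|\bar F(z|\mathbf x')-\bar F(z)|\le\bar F(z)\,(z^\omega-1).$$

Regular variation gives $u_n^\kappa\varepsilon_n\to0$, so $\log u_n=O(|\log\varepsilon_n|)$. By (1), it follows that $\omega=o(\sigma_n)$ and $(s_nu_n)^\omega=1+o(\sigma_n)$.

Fix $0<\eta<1/\gamma-\kappa$. The inequality $|w^\omega-1|\le\omega|\log w|(1\vee w^\omega)$ now yields $z^\omega-1=o(\sigma_n)w^\eta$, uniformly in $w\ge w_0$. Also $\bar F(z)=O(\varepsilon_n)w^{-\kappa-\eta}$, by (6) with $\kappa+\eta$ in place of $\kappa$. The product is $o(\varepsilon_n\sigma_n)w^{-\kappa}$, as required. $\square$

To integrate this estimate, we introduce two measures. For $p>1$, let $\mu_p$ and $\pi_p$ have density $(p-1)|v-1|^{p-2}$ on $(1,\infty)$ and on $(0,1)$ respectively. Let $\mu_1=\pi_1$ be the unit mass at $1$. For every $p\ge1$, $\pi_p$ is a probability measure and, for $w\ge0$,

$$(w-1)^{p-1}\mathbb 1_{\{w>1\}}=\int\mathbb 1_{\{w>v\}}\,\mu_p(dv),\qquad(1-w)^{p-1}\mathbb 1_{\{w\le1\}}=1-\int\mathbb 1_{\{w>v\}}\,\pi_p(dv).\tag{8}$$

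The function $v^{-\kappa}$ is $\mu_p$-integrable when $\kappa>p-1$. For $1<p<1+1/\gamma$, the substitution $v\mapsto1/v$ gives

$$\int v^{-1/\gamma}\mu_p(dv)=(p-1)B(p-1,\gamma^{-1}-p+1)=c_p,\tag{9}$$

and the integral also equals $c_p$ when $p=1$.

**Lemma 3** *Under the assumptions of Theorem 1, let $q_{n,j}=q^{(p_j)}(\alpha_{n,j})$. Then $q_{n,j}/u_n\to\theta_j$. Moreover, fix $\mathbf t\in\mathbb R^m$ and put*

$$y_{n,j}=(1+t_j\sigma_n)q_{n,j},\qquad\zeta_{n,j}(Y)=\psi_{p_j,\alpha_{n,j}}(Y/y_{n,j}).$$

*There is $r>2$ such that, uniformly in $\mathbf x'\in B_n$:*

*(i) $\mathbb E[\zeta_{n,j}(Y)|\mathbf x']=\varepsilon_n\sigma_n(-\tau_jt_j/\gamma+o(1))$;*

*(ii) $\mathbb E[\zeta_{n,j}(Y)\zeta_{n,\ell}(Y)|\mathbf x']=\varepsilon_n(\tau_j\tau_\ell\Sigma_{j,\ell}+o(1))$;*

*(iii) $\mathbb E[|\zeta_{n,j}(Y)|^r|\mathbf x']=O(\varepsilon_n)$.*

*Proof* Choose $r>2$ and $\kappa<1/\gamma$ such that $r(p_j-1)<\kappa$ for all $j$. We shall use Lemma 2 with $w_0=(1-2\delta/3)\theta_-$. Until the end of the proof of (i), the index $j$ is fixed and omitted, and $b_n=(1-\alpha_{n,j})/\alpha_{n,j}\sim\tau\varepsilon_n$.

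By (8) and Fubini's theorem, for $y>0$,

$$M_n(y|\mathbf x'):=\mathbb E[\psi_{p,\alpha_{n,j}}(Y/y)|\mathbf x']=\int\bar F(yv|\mathbf x')\,\mu_p(dv)+b_n\int\bar F(yv|\mathbf x')\,\pi_p(dv)-b_n.\tag{10}$$

Take $\mathbf x'=\mathbf x$ and $y=\lambda u_n$ with $\lambda>0$ fixed. The first integral is $\varepsilon_n(\lambda^{-1/\gamma}c_p+o(1))$ by (6) and (9). The second tends to $0$ by dominated convergence. Thus

$$M_n(\lambda u_n|\mathbf x)/\varepsilon_n\to\lambda^{-1/\gamma}c_p-\tau .$$

This limit is positive for $\lambda<\theta$ and negative for $\lambda>\theta$. Lemma 1 therefore gives $q_n/u_n\to\theta$, a relationship known from [6], and $M_n(q_n|\mathbf x)=0$ for large $n$.

(i) Subtracting $M_n(q_n|\mathbf x)=0$ from (10) gives

$$M_n(y_n|\mathbf x')=\int D_n\,d\mu_p+b_n\int D_n\,d\pi_p,\qquad D_n(v)=\bar F(y_nv|\mathbf x')-\bar F(q_nv).$$

Let $v_0=1-\delta/2$. Lemma 2 with $w=q_nv/u_n$ shows that, uniformly in $v\ge v_0$ and $\mathbf x'\in B_n$,

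$$D_n(v)=\varepsilon_n\sigma_n\left[-\frac t\gamma(\theta v)^{-1/\gamma}+o(1)v^{-\kappa}\right].\tag{11}$$

Since $\theta^{-1/\gamma}c_p=\tau$, it follows from (9) that $\int D_n\,d\mu_p=\varepsilon_n\sigma_n(-\tau t/\gamma+o(1))$.

As $b_n=O(\varepsilon_n)$, it remains to prove that $\int D_n\,d\pi_p=o(\sigma_n)$. By (11), the interval $[v_0,1]$ contributes $O(\varepsilon_n\sigma_n)$. On $[0,v_0)$ the measure $\pi_p$ has a bounded density, so it suffices to bound $\int_0^{v_0}|D_n(v)|\,dv$.

For large $n$ we have $y_nv_0\le\theta_+u_n$. Moreover $\bar F(y_nv)-\bar F(q_nv)$ does not change sign, and $\int_0^{v_0}\bar F(yv)\,dv=\mathbb E[(Y/y)\wedge v_0|\mathbf x]$. Hence

$$\begin{aligned}\int_0^{v_0}|D_n(v)|\,dv&\le\omega_n^{(2)}(\theta_+u_n)+\Big|\mathbb E\big[(Y/y_n)\wedge v_0-(Y/q_n)\wedge v_0\,\big|\,\mathbf x\big]\Big|\\&\le\omega_n^{(2)}(\theta_+u_n)+|q_n/y_n-1|\;\mathbb E[(Y/q_n)\wedge v_0|\mathbf x].\end{aligned}$$

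The last step uses $|(aw)\wedge v_0-w\wedge v_0|\le|a-1|(w\wedge v_0)$ for $a>0$ and $w\ge0$. The first term is $o(\sigma_n)$ by (1). So is the second, because $q_n/y_n-1=O(\sigma_n)$ and the expectation tends to $0$ by dominated convergence.

(ii) and (iii) Let $\xi_j=(Y/y_{n,j}-1)^{p_j-1}\mathbb 1_{\{Y>y_{n,j}\}}$. Then $|\zeta_{n,j}(Y)-\xi_j|$ is bounded by a deterministic $O(\varepsilon_n)$. For $1\le k\le r$, Equation (8) and the last assertion of Lemma 2 give

$$\mathbb E[\xi_j^k|\mathbf x']=\int\bar F(y_{n,j}v|\mathbf x')\,\mu_{1+k(p_j-1)}(dv)=O(\varepsilon_n),$$

since $k(p_j-1)<\kappa$. The case $k=r$ proves (iii). The case $k=1$ shows that replacing $\zeta_{n,j}(Y)\zeta_{n,\ell}(Y)$ by $\xi_j\xi_\ell$ in (ii) costs only $O(\varepsilon_n^2)$.

Using (8) and Lemma 2 once more,

$$\begin{aligned}\mathbb E[\xi_j\xi_\ell|\mathbf x']&=\iint\bar F(y_{n,j}v\vee y_{n,\ell}v'|\mathbf x')\,\mu_{p_j}(dv)\,\mu_{p_\ell}(dv')\\&=\varepsilon_n\left[\iint(\theta_jv\vee\theta_\ell v')^{-1/\gamma}\mu_{p_j}(dv)\,\mu_{p_\ell}(dv')+o(1)\right].\end{aligned}$$

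The error term is integrable because $(v\vee v')^{-\kappa}\le(vv')^{-\kappa/2}$ and $\kappa/2$ exceeds both $p_j-1$ and $p_\ell-1$. Finally, $\nu((z,\infty))=z^{-1/\gamma}$, so (8) and Fubini's theorem give

$$\iint(\theta_jv\vee\theta_\ell v')^{-1/\gamma}\mu_{p_j}(dv)\,\mu_{p_\ell}(dv')=\int f_jf_\ell\,d\nu=\tau_j\tau_\ell\Sigma_{j,\ell}.\tag{12}$$

This proves (ii). $\square$

### 4.2 Proofs of main results

**Proof of Theorem 1** For $k\ge1$ and any function $\varphi$ for which the integrals exist,

$$\mathbb E[K_1^k\varphi(Y_1)]=h_n^d\int K(\mathbf z)^k\,g(\mathbf x-h_n\mathbf z)\,\mathbb E[\varphi(Y)|\mathbf x-h_n\mathbf z]\,d\mathbf z.\tag{13}$$

On the support of $K$, the point $\mathbf x-h_n\mathbf z$ lies in $B_n$ and $g(\mathbf x-h_n\mathbf z)\to g(\mathbf x)$ uniformly. In particular,

$$n\,\mathbb P(K_1>0)\ge \frac{n\,\mathbb E[K_1]}{\sup K}\sim \frac{nh_n^dg(\mathbf x)}{\sup K}\to\infty,$$

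so some $K_i$ is positive with probability tending to $1$.

Fix $\mathbf t\in\mathbb R^m$. With the notation of Lemma 3, define the independent and identically distributed vectors

$$\mathbf Z_i=(Z_{i,j})_{1\le j\le m},\qquad Z_{i,j}=\frac{\gamma\,\sigma_n}{g(\mathbf x)\tau_j}\,K_i\,\zeta_{n,j}(Y_i).$$

Let $\mathbf T_n$ be the left-hand side of (2). By Lemma 1, with inequalities understood componentwise,

$$\mathbb P(\mathbf T_n\le\mathbf t)=\mathbb P\Big(\sum_{i=1}^n\mathbf Z_i\le\mathbf 0\Big)+o(1).$$

Insert the three estimates of Lemma 3 into (13), and recall that $nh_n^d\varepsilon_n\sigma_n^2=1$. This gives

$$n\,\mathbb E[\mathbf Z_1]\to-\mathbf t,\qquad n\,\mathbb E[\mathbf Z_1\mathbf Z_1^\top]\to\mathbf V:=\frac{\|K\|_2^2}{g(\mathbf x)}\gamma^2\boldsymbol\Sigma,\qquad n\,\mathbb E\|\mathbf Z_1\|^r=O(\sigma_n^{r-2})\to0 .$$

The first limit also shows that $n\,\mathbb E[\mathbf Z_1]\mathbb E[\mathbf Z_1]^\top\to\mathbf 0$. By the Lyapunov central limit theorem, $\sum_i\mathbf Z_i$ converges in distribution to $\mathbf G-\mathbf t$, where $\mathbf G\sim\mathcal N(\mathbf 0,\mathbf V)$.

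Each component of $\mathbf G$ has positive variance, so the limit puts no mass on the boundary of the negative orthant. Therefore $\mathbb P(\mathbf T_n\le\mathbf t)\to\mathbb P(\mathbf G\le\mathbf t)$ for every $\mathbf t$, which is (2). $\square$

**Proof of Corollary 1** Apply Theorem 1 with $m=J+1$, $p_1=\dots=p_J=1$ and $(p_{J+1},\tau_{J+1},\alpha_{n,J+1})=(p,\tau,a_n)$. Then $\theta_j=\tau_j^{-\gamma}\ge1$ for $j\le J$, and $\theta_{J+1}=\theta$. Since $\omega_n^{(1)}$ is nonincreasing and $\omega_n^{(2)}$ is nondecreasing, (4) implies (1). It remains to evaluate (3).

For $j,\ell\le J$ we have $\int f_jf_\ell\,d\nu=\tau_j\wedge\tau_\ell$, which gives $\Sigma_{j,\ell}$. By (8) and (9), $\int f_{J+1}^2\,d\nu=\theta^{-1/\gamma}c_{2p-1}=\tau c_{2p-1}/c_p$, which gives $\Sigma_{J+1,J+1}$. Finally, by (12),

$$\Sigma_{j,J+1}=\frac1{\tau_jc_p}\int(\lambda_j\vee v)^{-1/\gamma}\mu_p(dv)=\frac{\lambda_j^{-1/\gamma}(\lambda_j-1)^{p-1}+(p-1)\,IB(\lambda_j^{-1},\gamma^{-1}-p+1,p-1)}{\tau_jc_p},$$

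where we split the integral at $\lambda_j$ and substitute $v\mapsto1/v$ in the upper part. If $\lambda_j=1$, the first term of the numerator is zero. Otherwise $\lambda_j^{-1/\gamma}=\tau_jc_p/\tau$. In both cases we obtain (5). $\square$
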